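\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\bf The Worst-Case Convergence Threshold of the\\ Two-GP Iteration for State-Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Menner and Berntorp learn a function and its state-dependent noise by alternating between two Gaussian processes (GPs). They prove convergence when the kernel matrix is replaced by the identity and the nominal noise level $\sigma_0$ is at least a bound $\eta$ on the outputs. This paper determines how far the guarantee extends in the worst case over data sets, for their undamped iteration with a fixed unit-variance Gaussian kernel. With $N$ samples, the rule $\sigma_0^2\ge N/4+36\eta^2$ gives geometric convergence for all inputs and length scales. The factor $1/4$ is optimal. Whenever $N\ge4\sigma_0^2+6$, there is an open set of data, in dimension at most $N/2$ and with arbitrarily small outputs, on which the mean estimate alternates forever between arbitrarily small and arbitrarily large values, although the variance estimates at the inputs stay positive. For scalar inputs, this happens whenever $N\ge11\sigma_0^2+3$. Chaotic runs occur at these sample sizes too. Finally, the identity assumption can be relaxed uniformly in $N$ in the row-sum norm, but not in the Frobenius norm.
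\end{abstract}

\section{Introduction}
A chance-constrained controller needs to know how noisy the dynamics are at each state. Menner and Berntorp~\cite{MB} estimate this noise with two Gaussian processes (GPs). A \emph{posterior-GP} fits the data using the current noise estimate, and a \emph{prior-GP} refits the noise to the squared residuals. Their convergence theorem has two hypotheses: the nominal variance $\sigma_0^2$ dominates every squared output, and the length scale is so small that the kernel matrix can be replaced by the identity. They suggest that the second hypothesis can be dropped in practice. This paper asks what can be guaranteed without it.

\subsection{Motivating Example}
Let $\sigma_0^2=1$ and use the kernel $e^{-(x-w)^2}$. Place six samples at each of $\pm a$ and two at the origin, all with output zero. With $q=e^{-a^2}$, the estimated variance at the origin is a positive multiple of $7+6q^4-12q$. This equals $0.0406$ at $q=0.7$ and $-0.1424$ at $q=0.8$. Hence, for a suitable $a$, the algorithm treats the two central samples as almost noise-free.

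Now move these two samples to $\pm\eps$ and give them the tiny outputs $\pm A\eps$. Once they are trusted, the mean acquires a slope of order $A$. The slope creates large residuals at $\pm a$, which raise the variance at the origin. The central samples are then ignored, the mean returns to almost zero, and they are trusted again. Theorem~\ref{thm:osc} shows that this can repeat forever, for arbitrarily large $A$.

\subsection{Contributions}
Consider $N$ samples with outputs bounded by $\eta\le\sigma_0$, as in~\cite{MB}.
\begin{itemize}
\item[(i)] The largest sample size $N_\star$ up to which the variances stay positive and converge, for all inputs in all dimensions, satisfies
\[
4\sigma_0^2-144\,\eta^2-1<N_\star<4\sigma_0^2-10^{-6}\eta^2+7
\]
(Theorems~\ref{thm:conv}--\ref{thm:threshold}). The leading constant is exact, and the correction has the right order. In particular, no rule that selects $\sigma_0$ from the size of the outputs alone guarantees convergence.
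\item[(ii)] With at most $4\sigma_0^2+7$ samples in a suitable dimension, the variance estimate can be made to follow any pattern of high and low values that has no two consecutive highs, after a fixed initial segment (Theorem~\ref{thm:chaos}).
\item[(iii)] For any $N$, convergence holds if the kernel matrix is within $(1+\sigma_0^2)/12$ of the identity in the row-sum norm, which is optimal up to a constant factor. In growing dimension, convergence can fail on constant outputs while the Frobenius distance to the identity tends to zero (Theorem~\ref{thm:identity}).
\end{itemize}
All counterexamples use the kernel and initialization of~\cite{MB}, and their variance estimates at the inputs are positive at every iteration. They are worst-case results. They make no claim about typical samples from a fixed distribution.

\subsection{Related Works}
\paragraph{GPs with input-dependent noise.}
A second GP for the noise goes back to~\cite{GWB}, where inference uses sampling. The alternating point estimate of~\cite{KPPB}, refined in~\cite{ZN}, avoids Markov chain sampling. The possibility of oscillation in~\cite{KPPB} is one motivation for the theorem in~\cite{MB}. More recently, \cite{Ito} derives exact posterior formulas for chance-constrained control, and~\cite{Potter} proposes a scalable alternating scheme whose convergence is monitored numerically. To our knowledge, the identity-matrix theorem of~\cite{MB} is the only published convergence result for the iteration studied here. It is a special case of Theorem~\ref{thm:identity}(a).

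\paragraph{Iterated weighted least squares.}
For linear models, \cite{CS} studies the large-sample distribution of estimators that are repeatedly reweighted using residuals. We instead fix the data and let the number of iterations grow.

\paragraph{Tools.}
Inequality~\eqref{eq:tik} below is standard for Tikhonov regularization~\cite{EHN}. Negative entries in the solution of $Kw=\1$, for a matrix $K$ of positive similarities, are familiar from the theory of magnitude~\cite{Lei}. Our two nearly coincident inputs act as a slope measurement, in the spirit of the flat limit of GP regression~\cite{BATU}. Theorem~\ref{thm:chaos} uses the interval-covering argument of~\cite{LY}.

\subsection{Preliminaries and Notation}
The data are inputs $x_1,\dots,x_N\in\R^{n_x}$, with repetitions allowed, and outputs $Y\in\R^N$. The kernel matrix has entries $K_{ik}=\exp(-l\|x_i-x_k\|_2^2)$ with $l>0$. In this parametrization, $K\to I$ corresponds to $l\to\infty$ with distinct inputs. Our constructions take $l=1$ and transfer to any $l$ by rescaling the inputs. We write $r^{\circ2}=r\circ r$ for the entrywise square. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_\infty$ are the spectral, Frobenius, and maximum absolute row-sum norms. Throughout, $s:=\sigma_0^2>0$.

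\section{Problem Statement}
Let $v\in\R^N$ collect the variance estimates at the inputs, and let $V={\rm diag}(v)$. In the notation of~\cite{MB}, $v=\sigma_0^2\1+\boldsymbol\gamma(\boldsymbol X)$. The posterior-GP has weights, mean, and residual
\[
\alpha(v)=(K+V)^{-1}Y,\qquad \lambda(v)=K\alpha(v),\qquad r(v)=Y-\lambda(v)=V\alpha(v).
\]
The prior-GP applies the smoother $S=K(K+sI)^{-1}$. With $b=s(I-S)\1$, Algorithm~1 of~\cite{MB} is
\begin{equation}\label{eq:T}
v^{(0)}=s\1,\qquad v^{(j+1)}=T(v^{(j)}),\qquad T(v)=s\1+S\big(r(v)^{\circ2}-s\1\big)=b+S\,r(v)^{\circ2}.
\end{equation}
It is stopped when successive weight vectors are close. We write $\lambda^{(j)}=\lambda(v^{(j)})$ and $\alpha^{(j)}=\alpha(v^{(j)})$.

A run is \emph{positive} if every entry of every $v^{(j)}$ is positive. It \emph{succeeds} if it is positive and $v^{(j)}$ converges. Let $N_\star(s,\eta)$ be the largest $N$ such that the run succeeds on every data set, in any input dimension, with at most $N$ samples and $\|Y\|_\infty\le\eta$. The goal is to determine $N_\star$, and to determine how close to $I$ the matrix $K$ must be when $N$ is unrestricted.

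\section{Mathematical Formulation}
This section collects the estimates and designs used in the proofs.

\subsection{Sensitivity of the Posterior-GP}
Write $K=\Phi\Phi^T$. As $K_{ii}\le1$, we have $\|\Phi g\|_\infty\le\|g\|_2$ for every $g$. For any matrix $B$ and $t>0$, the singular value decomposition and $x/(x^2+t)\le1/(2\sqrt t)$ give
\begin{equation}\label{eq:tik}
\|B^T(BB^T+tI)^{-1}\|_2\le\frac1{2\sqrt t}.
\end{equation}

\begin{lemma}\label{lem:sens}
Let $v$ have positive entries, let $f=\Phi^T\alpha(v)$, so that $\lambda(v)=\Phi f$, and let $E=\|V^{-1/2}Y\|_2$. Then
\[
\|f\|_2\le E/2,\qquad \|V^{-1/2}r(v)\|_2\le E,\qquad \|df\|_2\le (E/2)\,\|V^{-1}dv\|_\infty ,
\]
where $df$ is the derivative of $f$ in the direction $dv$.
\end{lemma}
\begin{proof}
With $B=V^{-1/2}\Phi$, we have $V^{-1/2}r=(BB^T+I)^{-1}V^{-1/2}Y$ and $f=B^T(BB^T+I)^{-1}V^{-1/2}Y$. From $d\alpha=-(K+V)^{-1}(dv\circ\alpha)$, we get $df=-B^T(BB^T+I)^{-1}\big(V^{-1}dv\circ V^{-1/2}r\big)$. Now use $\|(BB^T+I)^{-1}\|_2\le1$ and~\eqref{eq:tik}.
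\end{proof}

\subsection{Designs with Two Classes}
Split the samples into \emph{hubs} and \emph{leaves}. For $u=(u_H,u_L)$, let $[u]\in\R^N$ equal $u_H$ on the hubs and $u_L$ on the leaves. Suppose that there are a sign vector $\chi\in\{\pm1\}^N$ and $2\times2$ matrices $P,Q$ with
\[
K[u]=[Pu],\qquad K(\chi\circ[u])=\chi\circ[Qu]\qquad\text{for all }u\in\R^2 .
\]
With $\Delta=\det(P+sI)$, define
\begin{equation}\label{eq:beta}
\Sigma=\frac1\Delta\begin{bmatrix}\det P+sP_{11}&sP_{12}\\ sP_{21}&\det P+sP_{22}\end{bmatrix},\qquad
\begin{bmatrix}\beta_H\\ \beta_L\end{bmatrix}=s(I-\Sigma)\1=\frac{s^2}\Delta\begin{bmatrix}s+P_{22}-P_{12}\\ s+P_{11}-P_{21}\end{bmatrix}.
\end{equation}

\begin{lemma}\label{lem:two}
The entries of $\Sigma$ are positive. Let $Y=\chi\circ[(y_H,y_L)]$ and $v=[(v_H,v_L)]$ with $v_H,v_L>0$. Put
\[
\nu(v_L)=\frac{v_L}{Q_{22}+v_L},\qquad \kappa=Q_{11}-\frac{Q_{12}Q_{21}}{Q_{22}+v_L}.
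\]
Then $0\le\kappa\le Q_{11}$, $r(v)=\chi\circ[(r_H,r_L)]$, and $T(v)=[(v_H',v_L')]$, where
\begin{gather}
r_H=\frac{v_H}{v_H+\kappa}\Big(y_H-\frac{Q_{12}\,y_L}{Q_{22}+v_L}\Big),\qquad
r_L=\nu(v_L)\,\frac{(Q_{11}+v_H)y_L-Q_{21}y_H}{v_H+\kappa},\label{eq:res}\\
v_H'=\beta_H+\Sigma_{11}r_H^2+\Sigma_{12}r_L^2,\qquad v_L'=\beta_L+\Sigma_{21}r_H^2+\Sigma_{22}r_L^2.\label{eq:upd}
\end{gather}
\end{lemma}
\begin{proof}
$P$ and $Q$ represent $K$ on invariant subspaces in orthogonal bases. They are therefore diagonally similar to positive semidefinite matrices. This gives $\det P\ge0$, $Q_{11},Q_{22}\ge0$, and $0\le Q_{12}Q_{21}\le Q_{11}Q_{22}$. The entries of $P$ are positive because those of $K$ are. Both subspaces are also invariant under $V$. Cramer's rule for $Q+{\rm diag}(v_H,v_L)$ gives~\eqref{eq:res}. Squaring removes $\chi$, and $\Sigma=P(P+sI)^{-1}$, which gives~\eqref{eq:upd}.
\end{proof}

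We use two such designs. In both, $a>0$, $q=e^{-a^2}$, and $e_i$ is a coordinate vector.

\paragraph{Star design.}
There are $h$ hubs at the origin of $\R^n$ and $n$ leaves at $ae_1,\dots,ae_n$. With $\chi=\1$,
\begin{equation}\label{eq:star}
P=Q=\begin{bmatrix}h&nq\\ hq&1+(n-1)q^2\end{bmatrix}.
\end{equation}

\paragraph{Split-hub design.}
There are two hubs $x_1,x_2=\pm\eps d^{-1/2}\1$ in $\R^d$. The $n=2dm$ leaves consist of $m$ copies of each point $\pm ae_i$. Let $\chi$ record the sign $\pm$ of each input. With $C_\eps=e^{-\eps^2}\cosh(2a\eps/\sqrt d)$ and $D_\eps=e^{-\eps^2}\sinh(2a\eps/\sqrt d)$,
\begin{equation}\label{eq:split}
P=\begin{bmatrix}1+e^{-4\eps^2}&nqC_\eps\\ 2qC_\eps&m\big(1+q^4+(2d-2)q^2\big)\end{bmatrix},\qquad
Q=\begin{bmatrix}1-e^{-4\eps^2}&nqD_\eps\\ 2qD_\eps&m(1-q^4)\end{bmatrix}.
\end{equation}

\section{Theoretical Limits of the Algorithm}
Theorem~\ref{thm:conv} gives a guarantee for every length scale. Theorems~\ref{thm:osc} and~\ref{thm:threshold} show that it is sharp, and Theorem~\ref{thm:chaos} describes runs just beyond the threshold. Theorem~\ref{thm:identity} returns to the assumption $K\approx I$. Complete proofs are in the Appendix.

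\begin{theorem}\label{thm:conv}
Let $K$ be any positive semidefinite matrix with $K_{ii}\le1$. Let $\|Y\|_\infty\le\eta$ with $0<\eta^2\le s$, and suppose that
\begin{equation}\label{eq:cond}
N\,(1+36\eta^2/s)\le4s .
\end{equation}
Then $v_i^{(j)}\ge s-\frac12\sqrt{Ns}>0$ for all $i,j$, and $\|v^{(j)}-v^\star\|_\infty\le s\,(2\sqrt2/3)^j$ for a fixed point $v^\star$ of $T$. In particular, this holds if $\sigma_0^2\ge N/4+36\eta^2$.
\end{theorem}
\begin{proof}[Sketch]
Near the threshold, a few variances can be far smaller than $s$. An energy identity for the prior-GP shows that the total precision $\sum_i1/v_i$ nevertheless stays at most $6N/s$. This bound defines a convex invariant set on which Lemma~\ref{lem:sens} gives a contraction.
\end{proof}

\begin{theorem}\label{thm:osc}
Let $s,\eta>0$, $R>1$, and $N\ge4s+6$. In some dimension $n_x\le N/2$, there is a nonempty open set of data sets with $N$ samples and $\|Y\|_\infty<\eta$ on which the run is positive and
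\begin{align*}
\|\lambda^{(j)}\|_\infty&<1/R,& v_1^{(j+1)}&<1/R&&\text{for all even }j,\\
\|\lambda^{(j)}\|_\infty&>R,& v_1^{(j+1)}&>R&&\text{for all odd }j.
\end{align*}
The same holds with $n_x=1$ for every $N\ge11s+3$.
\end{theorem}
\begin{proof}[Sketch]
In the split-hub design, $\beta_H$ changes sign as $q$ varies. We choose $q$ so that a zero mean produces hub variance $\eps^2$. We then find a compact set that contains $v^{(0)}$ and is mapped into its interior by $T\circ T$.
\end{proof}

\begin{remark}[Stopping and control]
The rows of $K$ have Euclidean norm at most $\sqrt N$, so $\|\alpha^{(j+1)}-\alpha^{(j)}\|_2\ge(R-1/R)/\sqrt N$ in Theorem~\ref{thm:osc}. For any given tolerance, there are thus data on which the stopping test is never met. If the run is cut off instead, the noise variance passed to a chance constraint depends on the parity of the last iteration, by a factor exceeding $R^2$.
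\end{remark}

\begin{theorem}\label{thm:threshold}
Let $0<\eta^2\le s$. For every $N\ge4s-10^{-6}\eta^2+7$, some data set with $N$ samples and $\|Y\|_\infty\le\eta$, in dimension at most $N$, has a positive run that does not converge. Consequently,
\[
4s-144\eta^2-1<\Big\lfloor\frac{4s}{1+36\eta^2/s}\Big\rfloor\le N_\star(s,\eta)<4s-10^{-6}\eta^2+7 .
\]
\end{theorem}
\begin{proof}[Sketch]
In the range not covered by Theorem~\ref{thm:osc}, we use the star design with $q=1/2$ and a number of hubs proportional to $\eta^2$. The hub variance alternates between two disjoint ranges.
\end{proof}

\begin{remark}[Origin of the constant 4]
For zero outputs, the prior-GP fits the constant $-s$. By~\eqref{eq:tik}, the fit is at most $\frac12\sqrt{Ns}$ in absolute value, so it can cancel the nominal variance only if $N\ge4s$. The Gaussian kernel attains this limit up to an additive constant: in the star design with $q=1/2$, $\beta_H$ has the sign of $4s+3-n$.
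\end{remark}

\begin{theorem}\label{thm:chaos}
Let $s,\eta>0$, $I_0=[1/3,5/6]$, and $I_1=[1,3]$. There are $N\le4s+7$ inputs in dimension at most $N/2$, a scale $\zeta>0$, and a line segment $\mathcal Y$ of outputs with $\|Y\|_\infty<\eta$ with the following properties. The run is positive for every $Y\in\mathcal Y$. For every binary sequence $(\omega_j)_{j\ge3}$ with $\omega_3=1$ and no two consecutive ones, some $Y\in\mathcal Y$ gives
\[
v_1^{(j)}/\zeta\in I_{\omega_j}\qquad\text{for all }j\ge3 .
\]
The same holds with $N\le11s+4$ scalar inputs.
\end{theorem}
\begin{proof}[Sketch]
We give the leaves of the split-hub design small nonzero outputs. On a small scale $\zeta$, the hub variance then follows $\tau\mapsto\mu(1-1/\tau)^2$ up to a vanishing error, where $\mu$ is set by the amplitude of $Y$. Nested intervals of $\mu$ realize the sequence.
\end{proof}

\begin{theorem}\label{thm:identity}
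Let $0<\eta^2\le s$.
\begin{itemize}
\item[(a)] For any $N$, if $\|Y\|_\infty\le\eta$ and $\|K-I\|_\infty\le(1+s)/12$, the run is positive and converges geometrically.
\item[(b)] There is a constant $C=C(s,\eta)$ such that, for all sufficiently large $N$, some inputs in $\R^{N-1}$ satisfy $\|K-I\|_F\le CN^{-1/6}$ and give, with $Y=\eta\1$, a positive run that does not converge.
\end{itemize}
\end{theorem}
\begin{proof}[Sketch]
Part (a) perturbs the diagonal contraction argument of~\cite{MB}. Part (b) uses a star with one hub and $q$ of order $N^{-2/3}$. The leaves together create a hub residual of order $N^{1/3}$. Its square feeds back into every leaf variance with a weight of order $q$, which is an effect of order one.
\end{proof}

\begin{remark}[Sharpness and clipping]
Theorem~\ref{thm:osc} with $N=\lceil4s+6\rceil$ has $\|K-I\|_\infty\le N-1\le6(1+s)$. Hence the factor $1/12$ in part (a) cannot be replaced by $6$. The proof of part (b) is unchanged if the variances are clipped from below at any level in $(0,s]$ after each update.
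\end{remark}

\section{Conclusions}
This paper located the worst-case limit of the two-GP iteration of~\cite{MB}. A guarantee for all inputs and length scales requires $\sigma_0^2>(N-6)/4$, however small the outputs are, and $\sigma_0^2\ge N/4+36\eta^2$ suffices. For larger data sets with $\eta\le\sigma_0$, a row-sum condition on the kernel matrix restores convergence, whereas no fixed Frobenius tolerance does. Our examples attain the constant $4$ in a dimension that grows with $\sigma_0^2$. For scalar inputs and small outputs, we have only shown that the corresponding constant lies between $4$ and $11$. The best coefficient of $\eta^2$ remains open, and damped updates and re-estimated hyperparameters were not analyzed.

\section*{Appendix: Proofs}

\subsubsection*{Proof of Theorem~\ref{thm:conv}}
Let $\rho=N/(4s)$ and $\theta=\eta^2/s\in(0,1]$. Condition~\eqref{eq:cond} reads $36\rho\theta\le1-\rho$, so $\rho<1$. It follows from $s\ge N/4+36\eta^2$, which reads $36\theta\le1-\rho$. Define
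\[
v(g)=s\1+\Phi g,\qquad G(g)=\Phi^T(K+sI)^{-1}\big(r(v(g))^{\circ2}-s\1\big).
\]
Then $T(v(g))=v(G(g))$, and the run starts at $g=0$. Let
\[
\mathcal C=\Big\{g:\ \|g\|_2\le s\sqrt\rho,\ \ \sum_i\frac1{v_i(g)}\le24\rho\Big\}.
\]
The first constraint implies $0<s(1-\sqrt\rho)\le v_i(g)\le2s$. Hence $\mathcal C$ is compact and convex. It contains $0$ because $N/s=4\rho$. For $g\in\mathcal C$, Lemma~\ref{lem:sens} applies with $E^2\le24\rho\eta^2$.

\emph{Invariance of the first constraint.}
Let $g\in\mathcal C$, $r=r(v(g))$, $g'=G(g)$, and $v'=v(g')$. As $\rho\theta\le1/36$,
\[
|r_i|\le\eta+E/2\le\sqrt s\,\big(1+\sqrt{6\rho\theta}\big)\le\sqrt s\,(1+6^{-1/2})<\sqrt{2s}.
\]
So $z=r^{\circ2}-s\1$ has $\|z\|_\infty\le s$. By~\eqref{eq:tik}, $\|g'\|_2\le s\sqrt N/(2\sqrt s)=s\sqrt\rho$. In particular, $\underline v:=\min_iv_i'>0$.

\emph{Invariance of the second constraint.}
Let $w=(K+sI)^{-1}z$. Then $Kw=v'-s\1$ and $sw=z-Kw=r^{\circ2}-v'$. Therefore
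\begin{equation}\label{eq:energy}
s(s-\underline v)^2\le s\|g'\|_2^2=s\,w^TKw=\sum_i(v_i'-r_i^2)(s-v_i').
\end{equation}
We claim that each term satisfies
\begin{equation}\label{eq:term}
(v_i'-r_i^2)(s-v_i')\le\frac{s^2}4-\underline v\Big(\frac{s^2}{4v_i'}-s\Big).
\end{equation}
If $v_i'\ge s/4$, the last bracket is nonpositive, and the left side is at most $(s-r_i^2)^2/4\le s^2/4$. If $v_i'<s/4$, the bracket is positive. The left side is then at most $sv_i'=s^2/4-v_i'\big(s^2/(4v_i')-s\big)$, and $v_i'\ge\underline v$ proves the claim.

Insert~\eqref{eq:term} into~\eqref{eq:energy} and put $u=\underline v/s$. Since $\rho(1-2u)\le(1-u)^2$,
\[
\sum_i\frac1{v_i'}\le16\rho+4\,\frac{\rho-(1-u)^2}{u}\le24\rho .
\]
Thus $G(\mathcal C)\subseteq\mathcal C$.

\emph{Contraction.}
On $\mathcal C$, Lemma~\ref{lem:sens} gives $\|r\|_2\le\sqrt{2s}\,E$ and $\|df\|_2\le E\|dg\|_2/\big(2s(1-\sqrt\rho)\big)$. Also, $dG=-2\Phi^T(K+sI)^{-1}(r\circ\Phi\,df)$. By~\eqref{eq:tik} and $1-\sqrt\rho\ge(1-\rho)/2$,
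\[
\|dG\|_2\le\frac{\|r\|_2\|df\|_2}{\sqrt s}\le\frac{12\sqrt2\,\rho\theta}{1-\sqrt\rho}\|dg\|_2\le\frac{24\sqrt2\,\rho\theta}{1-\rho}\|dg\|_2\le\frac{2\sqrt2}3\|dg\|_2 .
\]
As $\mathcal C$ is convex, $G$ is a contraction on it. Its fixed point $g^\star$ has $\|g^\star\|_2\le s$, and $v^\star=v(g^\star)$ has the stated property. \hfill$\blacksquare$

\subsubsection*{Common setup for Theorems~\ref{thm:osc} and~\ref{thm:chaos}}
Consider the split-hub design with an even number $n$ of leaves. By~\eqref{eq:beta} and~\eqref{eq:split}, at $\eps=0$ the number $\beta_H$ has the sign of
\[
\psi(q)=s+m\big(1+q^4+(2d-2)q^2\big)-nq,
\]
which is positive for small $q$. We use either of two choices:
\begin{itemize}
\item $m=1$, $d=n/2$, and $n>4s+9/4$. Then $\psi(1/2)=s+9/16-n/4<0$.
\item $d=1$, $m=n/2$, and $n\ge11s$. Then $\psi(4/5)=s-0.0952\,n<0$.
\end{itemize}
Fix $0<q_-<q_+<1$ with $\psi(q_-)>0>\psi(q_+)$. At $\eps=0$, $\beta_L$ has the sign of $s+2-2q>0$. By continuity and compactness, the following holds for all $q\in[q_-,q_+]$ and all sufficiently small $\eps>0$:
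\begin{equation}\label{eq:unif}
\beta_L,\quad \Sigma_{ik},\quad Q_{22},\quad Q_{12}/\eps,\quad Q_{21}/\eps\quad\text{lie between two fixed positive constants.}
\end{equation}
Moreover, $0\le\kappa\le Q_{11}\le4\eps^2$. Finally, $\beta_L<s$ because $\Sigma$ has positive entries.

\subsubsection*{Proof of Theorem~\ref{thm:osc}}
Let $n$ be the largest even integer with $n\le N-2$. Then $n\ge N-3$, so the first choice above is available if $N\ge4s+6$, and the second if $N\ge11s+3$. Suppose first that $N=n+2$. Set $y_H=A\eps$ and $y_L=0$, with $A\ge1$ to be fixed.

\emph{Two reference states.}
For each $A$ and all sufficiently small $\eps$, the intermediate value theorem gives $q\in[q_-,q_+]$ with
\[
\beta_H+\Sigma_{11}A^2\eps^2=\eps^2 .
\]
Use this $q$, and put $v^-=b+SY^{\circ2}$ and $v^+=T(v^-)$. Then $v_H^-=\eps^2$ and $v_L^-\ge\beta_L$. By~\eqref{eq:res} and~\eqref{eq:unif}, the residuals at $v^-$ satisfy $|r_H|\le A\eps$ and
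\[
cA\le|r_L|=\nu(v_L^-)\,\frac{Q_{21}A\eps}{\eps^2+\kappa}\le CA,
\]
where $c,C>0$ do not depend on $A$ or $\eps$. On the leaves, $\lambda(v^-)=-r(v^-)$. Also, $\beta_H\to0$ as $\eps\to0$. By~\eqref{eq:upd}, we can thus fix $A$, and then $M$, such that for all small $\eps$,
\begin{equation}\label{eq:ref}
\|\lambda(v^-)\|_\infty\ge R+1,\qquad R+s+1\le v_i^+\le M-1\quad\text{for all }i.
\end{equation}
From now on, implied constants may depend on everything except $\eps$ and $v$.

\emph{A trapping set.}
Let $U=\{v\in[s/2,M]^N:\ |v_1-v_2|\le\sqrt\eps\}$, which contains $s\1$. Take $v\in U$. The first two columns of $K$ differ by $O(\eps)$, so
\[
KV^{-1}Y=A\eps\,(Ke_1/v_1-Ke_2/v_2)=O(\eps^{3/2}).
\]
Since $\lambda(v)=V(K+V)^{-1}KV^{-1}Y$ and $\|V(K+V)^{-1}\|_2\le2M/s$, we get $\lambda(v)=O(\eps^{3/2})$. Hence $r(v)^{\circ2}=Y^{\circ2}+O(\eps^{5/2})$. As $\|S\|_2\le1$,
\[
T(v)=v^-+O(\eps^{5/2}).
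\]
Along the segment from $v^-$ to $T(v)$, every entry therefore stays within a factor $1+O(\sqrt\eps)$ of its value at $v^-$. In particular, the entries are positive, and $E=O(1)$ in Lemma~\ref{lem:sens}. Integrating the derivative bound of that lemma gives
\[
\lambda(T(v))=\lambda(v^-)+O(\sqrt\eps),\qquad\text{and so}\qquad T(T(v))=v^++O(\sqrt\eps).
\]
The first two rows of $S=K(K+sI)^{-1}$ differ by $O(\eps)$, and $r(T(v))=O(1)$. By~\eqref{eq:T}, the first two entries of $T(T(v))$ differ by $O(\eps)$, which is less than $\sqrt\eps$ for small $\eps$.

Together with~\eqref{eq:ref}, these estimates let us fix $\eps$ so that $\|Y\|_\infty<\eta$ and, for every $v\in U$,
\begin{equation}\label{eq:trap}
\begin{gathered}
T(v)\in(0,\infty)^N,\qquad T(T(v))\in{\rm int}\,U,\\
\|\lambda(v)\|_\infty<1/R,\qquad T(v)_1<1/R,\qquad \|\lambda(T(v))\|_\infty>R,\qquad T(T(v))_1>R .
\end{gathered}
\end{equation}
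The claimed behavior follows from~\eqref{eq:trap} by induction.

\emph{Openness and parity.}
The conditions~\eqref{eq:trap} are open conditions on continuous functions of $(K,Y,v)$, and $U$ is compact. They therefore persist, with the same $U$, for all nearby $(K,Y)$. This gives an open set of data.

If $N=n+3$, add a sample with output zero, and first set its kernel values with the other samples to zero. It then has no effect on them, its mean is zero, and its variance is $s^2/(1+s)$ after every update. So~\eqref{eq:trap} holds on $U\times[s^2/(2+2s),\,2s]$. By the same openness argument, it holds for the true kernel when the extra input is far enough away, and for all nearby data. \hfill$\blacksquare$

\subsubsection*{Proof of Theorem~\ref{thm:threshold}}
The lower bounds on $N_\star$ follow from Theorem~\ref{thm:conv} and $1/(1+x)\ge1-x$. For the counterexample, Theorem~\ref{thm:osc} lets us assume that $N<4s+6$. Then $\xi:=10^{-6}\eta^2>1$. Put $h=\lceil\xi\rceil+2$ and $n=N-h$. From $4s-\xi+7\le N<4s+6$,
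\[
4\le h\le4\xi\le4\cdot10^{-6}s,\qquad 0<4s+3-n\le2h .
\]
Use the star design with $q=1/2$, $y_H=\eta$, and $y_L=0$. By~\eqref{eq:star}, $P_{22}=(n+3)/4\in[s-h/2,s)$ and $\det P=3h/4$, so $2s^2\le\Delta\le2.001s^2$. Hence~\eqref{eq:beta} gives
\[
0<\beta_H\le h/4,\qquad \beta_L\ge0.49s,\qquad \Sigma_{11}\le0.51\,h/s,\qquad 0.99\le\Sigma_{12}\le1.01 .
\]
By~\eqref{eq:upd}, the run is positive and $v_L\ge0.49s$ throughout. Thus $0.32\le\nu(v_L)\le1$. By~\eqref{eq:res}, $r_H^2\le\eta^2\le s$ and $|r_L|=\nu(v_L)h\eta/\big(2(v_H+\kappa)\big)$, with $0\le\kappa\le h$.

Let $\tau=v_H/h$ and $\Lambda=\eta^2/h\ge250000$. The next value $\tau'$ satisfies
\[
\frac{\Lambda}{40(1+\tau)^2}\le\tau'\le1+\frac{\Lambda}{3\tau^2}.
\]
If $\tau\le2$, then $\tau'\ge\Lambda/360$. If $\tau\ge\Lambda/360$, then $\tau'\le1+43200/\Lambda\le2$. The initial value is $s/h\ge\Lambda$, so $\tau$ alternates between these ranges. As $\Lambda/360>2$, it does not converge. \hfill$\blacksquare$

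\subsubsection*{Proof of Theorem~\ref{thm:chaos}}
Take the smallest even $n$ allowed by the relevant choice in the common setup, and let $N=n+2$. Then $N\le4s+7$ or $N\le11s+4$, respectively. For small $\eps$, choose $q\in[q_-,q_+]$ with $\beta_H=0$. Put $\zeta=\eps^{3/2}$ and, for $\mu\in[2,6]$,
\[
y_L=\frac{\sqrt{\mu\zeta/\Sigma_{12}}}{\nu(\beta_L)},\qquad y_H=\frac{\zeta\,y_L}{Q_{21}} .
\]
These outputs form a line segment $\mathcal Y$, and they tend to zero with $\eps$ by~\eqref{eq:unif}. For positive $v$, the residual $V(K+V)^{-1}Y$ is nonzero. So~\eqref{eq:upd} shows that the run is positive, with $v_L\ge\beta_L$ throughout. In particular, $\tau_j(\mu):=v_H^{(j)}/\zeta$ is continuous in $\mu$.

\emph{Reduction to a scalar map.}
Let $\tau=v_H/\zeta\ge1/4$ and $v_L\ge\beta_L$. Then $\kappa/v_H\le Q_{11}/v_H=O(\sqrt\eps)$. By~\eqref{eq:res} and~\eqref{eq:unif},
\[
r_H=O(\sqrt\eps)\,y_L,\qquad r_L=\nu(v_L)\,y_L\big(1-1/\tau+O(\sqrt\eps)\big),
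\]
uniformly in $\tau$, $v_L$, and $\mu$. With $F_\mu(\tau)=\mu(1-1/\tau)^2$, the update~\eqref{eq:upd} becomes
\[
\tau'=\frac{\nu(v_L)^2}{\nu(\beta_L)^2}F_\mu(\tau)+O(\sqrt\eps),\qquad v_L'=\beta_L+O(\zeta).
\]
Since $\tau_0=s/\zeta$ and $\nu(s)\ge\nu(\beta_L)$, we get $\tau_1\ge\mu-O(\sqrt\eps)$. For every $j\ge1$,
\begin{equation}\label{eq:scalar}
\tau_{j-1},\tau_j\ge1/4\quad\Longrightarrow\quad\tau_{j+1}=F_\mu(\tau_j)+O(\sqrt\eps),
\end{equation}
with a constant independent of $j$ and $\mu$. Below, $\eps$ is small enough for these errors to preserve the finitely many strict numerical inequalities used.

\emph{The first three steps.}
On $[1,\infty)$, $F_\mu$ is increasing and less than $\mu$, and $F_\mu(\mu)=(\mu-1)^2/\mu\ge1/2$. Thus $\tau_2\ge1/4$ for all $\mu$, $\tau_2(2)\le3$, and $\tau_2(6)\ge4$ because $F_6(6)=25/6$. From $F_6(4)=27/8$, we get $\tau_3(6)>3$.

If $\tau_2(2)\ge1$, then $\tau_3(2)<1$ because $F_2(3)=8/9$. Otherwise, some $\mu$ has $\tau_2(\mu)=1$, and then $\tau_3(\mu)<1$. In both cases, $\tau_3([2,6])\supseteq I_1$. A continuous function on a compact interval whose image contains a compact interval maps some compact subinterval exactly onto it. So there is a compact interval $J_3\subseteq[2,6]$ with $\tau_3(J_3)=I_1$.

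\emph{Induction.}
Suppose that $J_3\supseteq\dots\supseteq J_j$ are compact intervals with $\tau_i(J_i)=I_{\omega_i}$ for $3\le i\le j$. Then~\eqref{eq:scalar} applies on $J_j$, where $\tau_j$ attains both endpoints of $I_{\omega_j}$. For every $\mu\in[2,6]$,
\[
F_\mu(1/3)\ge8>3,\qquad F_\mu(5/6)\le\tfrac6{25}<\tfrac13,\qquad F_\mu(1)=0<\tfrac13,\qquad F_\mu(3)\ge\tfrac89>\tfrac56 .
\]
Hence $\tau_{j+1}(J_j)$ contains $I_0\cup I_1$ if $\omega_j=0$, and it contains $I_0$ if $\omega_j=1$. In either case, it contains $I_{\omega_{j+1}}$, which yields $J_{j+1}$. Any $\mu$ in the nonempty intersection $\bigcap_jJ_j$ realizes the sequence. \hfill$\blacksquare$

\subsubsection*{Proof of Theorem~\ref{thm:identity}}
Let $p=1+s$ and $\bar v=s^2/p$.

\emph{Part (a).}
We show that $T$ is a contraction on the box $\mathcal B=[\bar v/2,2s]^N$, which contains $s\1$. Let $v\in\mathcal B$ and $W=(I+V)^{-1}$. As $1+v_i\ge p/2$, we have $\|(K-I)W\|_\infty\le1/6$. The Neumann series gives
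\[
(K+V)^{-1}=W(I+F),\qquad\|F\|_\infty\le1/5 .
\]
Let $F_0$ be the matrix $F$ at $v=s\1$, so that $S=(I-sF_0)/p$ and $b=\bar v(I+F_0)\1$. We have $|\alpha_i|\le1.2\sqrt s/(1+v_i)$. Since $\big(2s/(1+2s)\big)^2\le s/p$, it follows that $r_i^2\le1.44\,\bar v$. In
\[
T(v)=\bar v\1+r^{\circ2}/p+F_0\big(\bar v\1-(s/p)\,r^{\circ2}\big),
\]
the last term therefore has entries of size at most $\bar v/5$. Thus $0.8\,\bar v\le T(v)_i\le1.44\,\bar v(1+1/p)\le1.44\,s$, and $T(\mathcal B)\subseteq\mathcal B$.

Next, $dr=\big(I-V(K+V)^{-1}\big)(\alpha\circ dv)=(W-VWF)(\alpha\circ dv)$. Let $\|dv\|_\infty\le1$. Using $v_i/(1+v_i)^3\le1/(2p)$,
\[
|r_i\,dr_i|\le1.44\,s\Big(\frac{v_i}{(1+v_i)^3}+\frac2{5p}\Big)\le1.296\,\frac sp .
\]
With $x=s/p$, we have $\|S\|_\infty\le1-0.8x$. Hence
\[
\|dT\|_\infty=2\|S(r\circ dr)\|_\infty\le2.592\,x(1-0.8x)\le0.81,
\]
which proves part (a).

\emph{Part (b).}
For $A>0$, let $\Lambda=s\eta^2A/p^2$ and $\Gamma=(s/p)^2\Lambda/(s+2)^2$. Fix $A$ so large that $\Gamma\ge s+2$ and $\Lambda/\Gamma^2\le1/2$, and put $M=s+\Lambda+1$. Use the star design with $h=1$, $n=N-1$, $q=(A/n^2)^{1/3}$, and $y_H=y_L=\eta$. As $n\to\infty$,
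\[
nq\to\infty,\qquad nq^2\to0,\qquad q(nq)^2=A,\qquad \|K-I\|_F^2=2nq^2+n(n-1)q^4=O(n^{-1/3}).
\]
Here $P_{22}\to1$, $\det P=1-q^2$, and $\Delta\to p^2$. By~\eqref{eq:beta},
\[
\beta_H=O(nq),\qquad\beta_L\to\bar v,\qquad\Sigma_{11},\Sigma_{22}\to1/p,\qquad\Sigma_{21}=(1+o(1))\,sq/p^2 .
\]
Consider the region $v_H\ge s$, $0<v_L\le M$. Uniformly on it, $\kappa\to1$, and~\eqref{eq:res} gives
\[
r_H=-(1+o(1))\,\frac{v_H}{1+v_H}\,\frac{\eta\,nq}{1+v_L},\qquad r_L=(1+o(1))\,\frac{\eta\,v_L}{1+v_L}.
\]
The term $\Sigma_{11}r_H^2$ has order $(nq)^2$ and dominates $\beta_H$. Hence $v_H'\ge s$ for large $n$. Moreover, uniformly on the region,
\[
v_L'=\bar v+\frac{\eta^2}p\Big(\frac{v_L}{1+v_L}\Big)^2+\Big(\frac{v_H}{1+v_H}\Big)^2\frac{\Lambda}{(1+v_L)^2}+o(1).
\]
As $\eta^2\le s$, the first two terms sum to a number in $[\bar v,s]$. For large $n$, the region is therefore invariant. Within it, $v_L\le s+1$ implies $v_L'\ge\Gamma$, and $v_L\ge\Gamma$ implies $v_L'\le s+1$. The run starts at $v_H=v_L=s$. It is thus positive, and $v_L$ alternates between $(0,s+1]$ and $[s+2,M]$. \hfill$\blacksquare$

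\end{document}
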